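\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\pf}{\smallskip\noindent proof) }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Consistency of the Convolution-type Specification Test for First-order Non-linear Auto-regressive Processes:\\ The Smoothness Threshold $1+\sqrt3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convolution-type specification test compares the marginal law of a series with the convolution of the laws of its fitted values and residuals. The paper shows that its ability to detect a wrong mean function depends on smoothness. Let the limiting fitted mean be $C^3$, with finitely many critical points, all non-degenerate, and with slope bounded away from zero at infinity. Assume a first moment and regular iid innovations. Then the test is consistent against every first-order mean function of H\"older class $C^s$, $s>1+\sqrt3$, that differs from the fitted one by more than a constant and is bounded or divergent in each tail. The exponent is sharp for this class of nulls: there are a $C^\infty$ null and a contractive $C^{1+\sqrt3}$ alternative under which the statistic stays bounded in probability. If the fitted mean has one critical point, $C^2$ suffices, and if it has none, $C^1$ suffices. For a Gaussian linear null with positive slope, four kinks can make an alternative undetectable.
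\end{abstract}

\section{Introduction}

Consider a stationary first-order autoregression
\begin{equation}\label{model}
X_i=m(X_{i-1})+\epsilon_i,\qquad i\in\mathbb Z,
\end{equation}
with an unknown mean function $m$ and independent and identically distributed (iid) innovations of unknown law. This paper asks when a wrong parametric form for $m$ can be detected from univariate distributions alone.

Tests built on the marginal distribution go back to A\"it-Sahalia (1996), who used densities, and Corradi and Swanson (2005), who used the cumulative distribution function (c.d.f.). Both need the stationary law in closed form. Kim, Zhang and Wu (2015) removed this need by convolving the estimated densities of the fitted values and the residuals. Kim and Kim (2016), and later Kim, Koul and Kim (2023), proposed the c.d.f.\ version, in which both estimates converge at rate $\sqrt n$. For convolution estimates under correct specification, see also Schick and Wefelmeyer (2007) and Truquet (2016).

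The standard objection to such tests is that different dynamics can share one marginal law; see Hong and Li (2005). Consistent tests, such as those of Koul and Stute (1999) and Hu\v skov\'a et al.\ (2016), therefore use the joint law of the residuals and the lagged values. The convolution test has power whenever its two estimates have different limits. To our knowledge, it has not been determined for which mean functions that happens.

We show that the objection does not apply to sufficiently smooth mean functions. Let $g$ be the limit of the fitted mean. Under the assumptions of Section 2.1, the test detects every $m$ in the following classes, unless $m-g$ is constant.
\begin{center}
\begin{tabular}{ll}
\hline
fitted mean $g$ & alternatives detected\\
\hline
monotone or V-shaped, such as $\theta x$ or $\theta|x|$ with $\theta\ne0$ & $C^1$\\
one non-degenerate critical point & $C^2$\\
finitely many non-degenerate critical points & $C^s$, $s>1+\sqrt3$\\
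\hline
\end{tabular}
\end{center}
In the last row, $m$ must be bounded or divergent in each tail. The second row also gives consistency for the ARCH(1) volatility specification. The last row fails at $s=1+\sqrt3\approx2.732$ for a suitable $C^\infty$ null, and the first row fails if kinks are allowed.

The exponent arises as follows. A critical point of $m$ puts a square-root singularity in the law of $m(X_i)$. The convolution can reproduce it only if $m-g$ is constant on a set of positive measure. The edge of that set perturbs the singularity by a relative amount of at least $\delta^{1/s}$ at scale $\delta$. A $C^s$ critical point allows only $\delta^{(s-2)/2}$. The two exponents agree at $s=1+\sqrt3$.

Two variables whose sum has the convolution law are called sub-independent; see Hamedani (2013) and Schennach (2019). In that language, we study when two functions of a single random variable can be sub-independent. Lemma 1 uses the classical extremal property of monotone couplings (Cambanis, Simons and Stout, 1976). Schick and Wefelmeyer (2009) showed that singularities caused by critical points slow down convolution density estimates. Here such singularities are the source of identification.

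The paper is organized as follows. Section 2 states the assumptions and proves the identification theorem. Section 3 applies it to the test. Section 4 constructs the undetectable alternatives.

\section{Methodology}

The null hypothesis is that $m=m_\theta$ for some $\theta\in\R^d$. Given an estimate $\hat\theta$, put $\hat\epsilon_i=X_i-m_{\hat\theta}(X_{i-1})$. For a kernel $K$ with c.d.f.\ $\mathcal K$ and a bandwidth $b$, the estimates of Kim and Kim (2016) are
\begin{align*}
\hat F_k(x)&=\frac1n\sum_{i=1}^n\mathcal K\Big(\frac{x-X_i}b\Big),\\
\hat F_c(x)&=\frac1{n^2b}\sum_{i,j=1}^n\int\mathcal K\Big(\frac{x-t-\hat\epsilon_i}b\Big)K\Big(\frac{t-m_{\hat\theta}(X_{j-1})}b\Big)dt.
\end{align*}
Let $\theta_*$ be the limit of $\hat\theta$, and write $g=m_{\theta_*}$ and $h=m-g$. Let $X$ and $X'$ be independent copies of $X_0$. Section 3 shows that the two estimates have the same limit exactly when
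\begin{equation}\label{id}
m(X)\eqd g(X')+h(X).
\end{equation}
A constant $h$ satisfies (\ref{id}), since it only shifts the innovation law. The question is whether there are other solutions.

\subsection{Assumptions}

For non-integer $s$, the class $C^s$ consists of the functions whose derivative of order $\lfloor s\rfloor$ is locally H\"older with exponent $s-\lfloor s\rfloor$. A critical point is non-degenerate if the second derivative does not vanish there. We read $u_+^{-1/2}$ as $0$ for $u\le0$. The letters $c$ and $C$ denote positive constants.

\head{Assumption 1} {\it $X$ has a positive, locally Lipschitz density $p$. The functions $g$ and $m$ are continuous, and $g(X)$ and $m(X)$ are integrable.}

\head{Assumption 2} {\it One of the following holds.

(a) $g(X)$ has a bounded density, and $g$ is monotone or has the same infinite limit at both ends of $\R$.

(b) $g\in C^3$ has a finite, non-zero number of critical points, all non-degenerate. Moreover, $|g(x)|\to\infty$ as $|x|\to\infty$, and $p/|g'|$ is bounded outside a compact set.}

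\head{Assumption 3} {\it As $x\to\infty$, either $m(x)$ stays bounded or $|m(x)|\to\infty$. The same holds as $x\to-\infty$.}

\head{Assumption 4} {\it $(X_i)$ is a stationary solution of (\ref{model}) with $\E|X_0|<\infty$, and $\epsilon_i$ is independent of the past. The innovations have mean zero and a positive Lipschitz density $f$, and their characteristic function is non-zero on a dense set.}

\head{Assumption 5} {\it The map $(\theta,x)\mapsto m_\theta(x)$ is continuous, $\hat\theta\to\theta_*$ in probability, and $\E|g(X_0)|<\infty$. The kernel is a symmetric probability density with compact support, and $b\to0$.}

\medskip
Assumptions 4 and 5 imply Assumption 1, because $p(x)=\E f(x-m(X_0))$. They also make $p$ bounded. The conditions at infinity in Assumption 2(b) then hold whenever $\liminf_{|x|\to\infty}|g'(x)|>0$. Thus 2(a) covers linear models and continuous two-regime threshold models with non-zero slopes. Smooth transition and exponential autoregressions fall under 2(a) or 2(b) if their limiting slopes are non-zero and their critical points are non-degenerate. Assumption 3 excludes unbounded oscillation such as $x\sin x$. No contraction condition is imposed.

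\subsection{The convolution identity}

Throughout this subsection, $X$ is any random variable for which Assumption 1 and (\ref{id}) hold. Let $\mu$ and $\nu$ be the laws of $m(X)$ and $h(X)$.

\head{Lemma 1} {\it Suppose that $m$ is monotone and that one of $g,h$ is monotone and non-constant. Then the other is constant.}

\pf The identity (\ref{id}) is symmetric in $g$ and $h$, so let $g$ be the monotone one. Put $U=g(X)$, $U'=g(X')$ and $V=h(X)$. The pairs $(U,U+V)$ and $(U',U'+V)$ have the same marginals. For every $a$,
\[
\int\PP(U\le t,\ U+V>t+a)\,dt=\E(V-a)_+=\int\PP(U'\le t,\ U'+V>t+a)\,dt<\infty .
\]
The first pair lies on a monotone curve, so its joint c.d.f.\ is one of the two Fr\'echet bounds. The difference of the integrands therefore has one sign, and it vanishes almost everywhere. Hence the two pairs have the same law, and the support of $(U',U'+V)$ is a monotone set.

Suppose that $v_1<v_2$ lie in the support of $V$. The support of $U$ is a non-degenerate interval, so it contains $u_1<u_2$ with $u_2-u_1<v_2-v_1$. The chord from $(u_1,u_1+v_1)$ to $(u_2,u_2+v_1)$ has positive slope. The chord from $(u_1,u_1+v_2)$ to the same point has negative slope. This contradicts monotonicity. \done

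\head{Lemma 2} {\it If $g\to+\infty$ at both ends of $\R$, then $h$ is bounded below, and so $m\to+\infty$ at both ends.}

\pf Subtracting a constant from $g$ and $m$, assume $\min g=0$. Suppose that $h$ is unbounded below. Choose $y$ so negative that $h(x)<y$ implies $g(x)\ge A:=\E g(X)+1$. Put $D=(y-h(X))_+$, so that $\PP(D>0)>0$. For $u\ge0$ we have $\min(u,D)=D-(y-h(X)-u)_+$. Hence (\ref{id}) gives
\[
\E\min(g(X'),D)=\E\min(g(X),D)\ge\E\min(A,D).
\]
But $\E\min(g(X'),d)<\min(A,d)$ for each $d>0$, because $\E g(X')<A$ and $\PP(g(X')<d)>0$. Since $D$ is independent of $X'$, this is a contradiction. \done

Under Assumption 2(b), let $x_j$ be the critical points of $g$, and put
\[
y_j=g(x_j),\qquad c_j=p(x_j)\sqrt{2/|g''(x_j)|},\qquad N_z(\delta)=\delta^{-1/2}\mu([z-\delta,z+\delta]).
\]

\head{Lemma 3} {\it Let Assumption 2(b) hold, and let $m\in C^2$ with $|m(x)|\to\infty$ as $|x|\to\infty$. Fix $z\in\R$ and let $\delta\downarrow0$.

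(a) $N_z(\delta)\to N_z(0):=2\sum_jc_j\nu\{z-y_j\}$. For each $j$,
\[
N_z(\delta)-N_z(0)\ge c_j\,\nu\{a:0<|a-(z-y_j)|\le\delta/2\}-C\sqrt\delta .
\]

(b) All critical points of $m$ are non-degenerate, and $N_z(0)=2\sum_\xi p(\xi)\sqrt{2/|m''(\xi)|}$, a finite sum over the critical points $\xi$ with $m(\xi)=z$. If $m\in C^s$ with $2<s<3$, then $N_z(\delta)-N_z(0)=O(\delta^{(s-2)/2})$.

(c) If one of $g,h$ has a local minimum and the other has a local maximum, then the sum of the two extreme values is a critical value of $m$.}

\pf (a) Near $x_j$, Taylor's formula gives $p(x)/|g'(x)|=\frac12c_j|g(x)-y_j|^{-1/2}+O(1)$. Summing over the finitely many monotone branches of $g$, the density of $g(X)$ is
\begin{equation}\label{q}
q(u)=\sum_jc_j\big(\tau_j(u-y_j)\big)_+^{-1/2}+O(1),\qquad\tau_j=\operatorname{sign}g''(x_j),
\end{equation}
uniformly on $\R$. Put $\Psi(t)=\int_{t-1}^{t+1}u_+^{-1/2}du$. Since $\mu$ has density $q*\nu$,
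\begin{equation}\label{N}
N_z(\delta)=\sum_jc_j\int\Psi\Big(\frac{\tau_j(z-y_j-a)}\delta\Big)\nu(da)+O(\sqrt\delta).
\end{equation}
The function $\Psi$ is bounded and non-negative, and it vanishes at $\pm\infty$. Also $\Psi(0)=2$, and $\Psi\ge1$ on $[-\frac12,\frac12]$. Dominated convergence gives the limit, and positivity gives the inequality.

(b) A degenerate critical point with value $z$ would force $N_z(\delta)\to\infty$, contrary to (a). Hence the compact set $m^{-1}(z)$ is discrete, and so finite. For small $\delta$, only neighborhoods of its points contribute to $\mu([z-\delta,z+\delta])$. A regular point contributes $O(\delta)$. A critical point $\xi$ contributes $2p(\xi)\sqrt{2\delta/|m''(\xi)|}\,(1+o(1))$. If $m\in C^s$, then
\[
m(x)-z=\tfrac12m''(\xi)(x-\xi)^2\big(1+O(|x-\xi|^{s-2})\big),
\]
so the $o(1)$ term is $O(\delta^{(s-2)/2})$.

(c) By symmetry, let $g$ have a local minimum at $x_j$ and $h$ a local maximum at $\xi$. Put $z=y_j+h(\xi)$. Near $\xi$ we have $0\le h(\xi)-h(x)\le C(x-\xi)^2$. By (\ref{q}), for a small fixed $r$,
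\[
(q*\nu)(z+\delta)\ge c\int_{|x-\xi|<r}\big(\delta+C(x-\xi)^2\big)^{-1/2}dx\longrightarrow\infty .
\]
If $z$ were not a critical value of $m$, the density of $\mu$ would be bounded near $z$. \done

\head{Lemma 4} {\it Let $h\in C^s$, $2<s<3$, be non-constant, and let $\nu\{a_0\}>0$. Then $\nu\{a:0<|a-a_0|\le\delta\}\ge c\,\delta^{1/s}$ for small $\delta$.}

\pf Let $P$ be the support of Lebesgue measure restricted to $\{h=a_0\}$. It is a non-empty proper closed subset of $\R$ without isolated points. Let $\xi$ be a finite endpoint of a component $I$ of $\R\setminus P$. Since $\xi$ is an accumulation point of $\{h=a_0\}$, we have $h'(\xi)=h''(\xi)=0$. Thus $|h(x)-a_0|\le C|x-\xi|^s$ near $\xi$. On the other hand, $h\ne a_0$ almost everywhere on $I$. The points of $I$ within $(\delta/C)^{1/s}$ of $\xi$ give the bound. \done

We can now prove the identification theorem.

\head{Theorem 1} {\it Let Assumption 1 and (\ref{id}) hold. Then $m-g$ is constant in each of the following cases.

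(i) Assumption 2(a) holds and $m\in C^1$.

(ii) Assumption 2(b) holds, $g$ has exactly one critical point, and $m\in C^2$.

(iii) Assumptions 2(b) and 3 hold, and $m\in C^s$ for some $s>1+\sqrt3$.}

\pf Suppose that $h$ is not constant.

(i) By (\ref{id}), $\mu$ has a bounded density. A critical point of $m$ with value $z$ would give $\mu([z-\delta,z+\delta])/\delta\to\infty$. So $m'$ never vanishes, and $m$ is monotone. If $g$ is monotone, this contradicts Lemma 1. Otherwise it contradicts Lemma 2, applied to $(g,m)$ or to $(-g,-m)$.

(ii) After a change of sign and a shift, $g$ has its minimum $g(x_1)=0$ and tends to $+\infty$ at both ends. By Lemma 2, $m$ also tends to $+\infty$, so Lemma 3 applies.

Repeat (\ref{N}) for the interval $[z-\delta,z]$. Then $\Psi$ is replaced by $\int_{t-1}^tu_+^{-1/2}du$, which also vanishes at $t=0$. Hence $\mu([z-\delta,z])=o(\sqrt\delta)$ for every $z$, and $m$ has no local maximum. It therefore has a single critical point $\xi$, its global minimum.

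Put $z_0=m(\xi)$. The left endpoints of the supports in (\ref{id}) agree, so $\inf h=z_0$. The equation $z_0=g(\xi)+h(\xi)$ now forces $\xi=x_1$ and $h(x_1)=z_0$. By Lemma 3(a) and (b), $\varrho:=\nu\{z_0\}$ is positive and $m''(x_1)=g''(x_1)/\varrho^2$. Since $\varrho<1$, we get $h''(x_1)>0$. Since $\varrho>0$, $h$ takes the value $z_0$ at another point. Between these two points it has a local maximum with value greater than $z_0$. By Lemma 3(c), that value is a second critical value of $m$, which is impossible.

(iii) We may take $s<3$. If $g$ has the same limit at both ends, so does $m$, by Lemma 2. If $g$ has opposite limits, (\ref{id}) shows that $m$ is unbounded above and below. By Assumption 3, $m$ then has opposite infinite limits. In both cases Lemma 3 applies.

Suppose first that $m$ has no critical point. Then $m$ is monotone, so $g$ has opposite limits. Having a non-degenerate critical point, $g$ has both a local maximum and a local minimum. By Lemma 1, $h$ is not monotone, so it has a local extremum. Lemma 3(c) then produces a critical value of $m$, a contradiction.

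Hence $m$ has a critical value $z$. By Lemma 3(b), $N_z(0)>0$, so $\nu\{z-y_j\}>0$ for some $j$. Lemmas 3 and 4 give
\[
c\,\delta^{1/s}-C\delta^{1/2}\le N_z(\delta)-N_z(0)\le C\delta^{(s-2)/2}
\]
for small $\delta$. Thus $1/s\ge(s-2)/2$, that is, $s\le1+\sqrt3$. This contradicts the hypothesis. \done

\section{Specification Test}

Let $\pi$ be a positive probability density on $\R$. The test statistic is
\[
V_n=n\int\big(\hat F_k(u)-\hat F_c(u)\big)^2\pi(u)\,du .
\]

\head{Theorem 2} {\it Let Assumptions 4 and 5 hold, together with one of (i)--(iii) in Theorem 1. If $m-m_{\theta_*}$ is not constant, then $V_n/n$ converges in probability to a positive number. Consequently the power tends to one for any critical values of order $o_{\PP}(n)$. For Gaussian innovations, $\pi$ may be any probability density.}

\pf The chain has a positive transition density, so it is ergodic. The empirical law of $(X_{i-1},X_i)$ therefore converges weakly, almost surely. Apply the extended continuous mapping theorem along subsequences on which $\hat\theta\to\theta_*$ almost surely. The empirical laws of the fitted values and of the residuals converge weakly to the laws of $g(X_0)$ and $h(X_0)+\epsilon_1$.

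Convolution is weakly continuous, and $b\to0$. So $\hat F_k$ and $\hat F_c$ converge weakly, in probability, to the c.d.f.s $F_X$ and $F_c$ of
\[
m(X)+\epsilon\qquad\mbox{and}\qquad g(X')+h(X)+\epsilon,
\]
where $\epsilon$ is an innovation independent of $(X,X')$. Both limits are continuous, so the convergence is uniform and $V_n/n\to\int(F_X-F_c)^2\pi$.

If this limit is zero, then $F_X=F_c$. For Gaussian innovations this follows for any $\pi$, since both functions are analytic. Cancelling the characteristic function of $\epsilon$ on a dense set gives (\ref{id}). Theorem 1 then makes $h$ constant. \done

\head{Remark 1} Kim and Kim (2016) take critical values from the centered moving-block bootstrap. These are $o_{\PP}(n)$ if the block length satisfies $l\to\infty$ and $l/n\to0$, and the resampled estimate also converges to $\theta_*$. Indeed, consider the resampled average of a bounded function of consecutive pairs. Up to junction terms of size $O(1/l)$, its conditional variance is $O(l/n)$ and its conditional mean is within $O(l/n)$ of the sample average. So the resampled c.d.f.\ estimates have the same limits as the original ones.

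\medskip
Volatility specifications can be treated by taking logarithms.

\head{Corollary 1} {\it Let $X_i=\sigma(X_{i-1})\epsilon_i$ be stationary with $\E\log(1+|X_0|)<\infty$, where $\sigma\in C^2$ and $\inf\sigma>0$. Let the innovations be iid, integrable and independent of the past, with a positive Lipschitz density $f$ such that $|x|f(x)$ is bounded. Compute $V_n$ with response $\log X_i^2$ and $m_\theta(x)=\log(\theta_1+\theta_2x^2)$. Let Assumption 5 hold with $\theta_{*1},\theta_{*2}>0$. Then $V_n/n$ has a positive limit in probability, unless $\sigma^2(x)$ is proportional to $\theta_{*1}+\theta_{*2}x^2$.}

\pf We have $\log X_i^2=m(X_{i-1})+\log\epsilon_i^2$ with $m=\log\sigma^2$. The density $p(x)=\E[f(x/\sigma(X_0))/\sigma(X_0)]$ is positive, bounded and Lipschitz, and $|x|p(x)$ is bounded. Hence all three terms are integrable, and Assumptions 1 and 2(b) hold with one critical point. The variable $\log\epsilon_i^2$ has a two-sided exponential moment, so its characteristic function has isolated zeros. The proof of Theorem 2 applies, with Theorem 1(ii). \done

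\head{Remark 2} Integrability cannot be dropped. With Cauchy innovations, $m(x)=ax$ and $g(x)=\theta x$ satisfy (\ref{id}) whenever $0<\theta<a<1$. This is the classical example of sub-independence.

\section{Sharpness study}

\subsection{Setup}

From now on $s=1+\sqrt3$ and $\gamma=1/s-1$. Then $-1<\gamma<-\frac12$, and
\begin{equation}\label{key}
\gamma+\tfrac12=\tfrac12(s-3).
\end{equation}
We first construct a non-trivial solution of (\ref{id}) and then embed it in an autoregression. Two tools are needed. Lemma 5 removes discrepancies that are smooth or have pure square-root singularities. Lemma 6 handles the weaker singularities that remain.

Write $\Phi_\#w$ for the image of the measure $w(t)dt$ under a map $\Phi$, identified with its density when it has one. Put $Te=e(\cdot-1)$, and let $\bar e=\sum_{j\in\mathbb Z}T^je$ be the periodization of $e$.

Let $k(u)=u_+^{-1/2}\chi(u)$, where $\chi\in C_c^\infty(-\frac12,\frac12)$ is non-negative and equals $1$ near $0$. Let $\mathcal A$ be the span of $C_c^\infty(0,3)$, $k(u)$ and $k(3-u)$. Put $\mathcal B=\sum_{i=0}^6T^i\mathcal A$. Thus $\mathcal B$ is spanned by $C_c^\infty(0,9)$, the functions $k(u-z)$ for $z=0,\dots,6$, and the functions $k(z-u)$ for $z=3,\dots,9$.

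\head{Lemma 5} {\it Let $A\in\mathcal A$ and $B\in\mathcal B$ satisfy $\bar A=\bar B$. Let the real numbers $n_0,\dots,n_6$ satisfy $\sum n_i=\int A$ and $\sum in_i=\int u\,(B-A)(u)\,du$. Then there are $\psi_0,\dots,\psi_6\in\mathcal A$ with
\[
\sum\psi_i=A,\qquad\sum T^i\psi_i=B,\qquad\int\psi_i=n_i .
\]}

\pf Start from any representation $B=\sum T^i\psi_i$. The function $d=A-\sum\psi_i\in\mathcal A$ has $\bar d=0$. So its singular terms vanish, and $\omega=\sum_{j\ge0}T^jd$ belongs to $C_c^\infty(0,2)$, with $\omega-T\omega=d$. Adding $-T\omega$ to $\psi_0$ and $\omega$ to $\psi_1$ gives the first two equations.

The vector $(n_i-\int\psi_i)_i$ is now orthogonal to $(1)_i$ and $(i)_i$. It is therefore a linear combination of shifts of $(1,-2,1)$. For any $\omega\in C_c^\infty(0,2)$, adding $(T\omega,-\omega-T\omega,\omega)$ to $(\psi_{i-1},\psi_i,\psi_{i+1})$ preserves the first two equations. It changes the integrals by $(1,-2,1)\int\omega$, so the third equation can be met. \done

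Let $-1<\lambda<0$. A {\it right spike of order $\lambda$ at $z$} is a compactly supported function $e$ that vanishes on $(-\infty,z]$ and has finite norm
\[
\|e\|=\sup_{\delta>0}\,\delta^{-\lambda}\,\|e(z+\delta\,\cdot)\|_{C^{s-1}[1,2]} .
\]
Left spikes are defined by reflection. A spike of one order is also a spike of every lower order. The restriction of a $C_c^{s-1}$ function to one side of $z$ is a spike of every order. All spikes below are supported in a fixed bounded set.

\head{Lemma 6} {\it (a) Let $e$ be a spike of order $\gamma$ at $0$. Its convolution with $k$ or $k(-\cdot)$ is the sum of a left and a right spike at $0$, of order $\gamma+\frac12$ and norm at most $C\|e\|$. If both factors lie on the same side of $0$, so does the convolution.

(b) Let $e$ be a right spike of order $\gamma+\frac12$ at $0$ with small norm, and let $c$ range over a compact subset of $(0,\infty)$. The even function $y(t)$ defined by $|t|=c\sqrt y+\int_0^ye$ is of class $C^s$. On bounded intervals, $y(t)-t^2/c^2$ has $C^s$ norm $O(\|e\|)$.}

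\pf (a) Take $\|e\|=1$ and evaluate the convolution at $\delta\le|u|\le2\delta$. Split $e(v)$ smoothly into parts supported in $|v|\le\delta/2$, in $\delta/4\le|v|\le8\delta$, and in $|v|\ge4\delta$. For the first and third parts, put the derivatives on $k$. The derivative of order $j\le2$ is bounded by
\[
C\delta^{-1/2-j}\int_0^\delta v^\gamma dv+C\int_\delta^\infty v^{\gamma-1/2-j}dv\le C\delta^{\gamma+1/2-j}.
\]
For the middle part, keep the derivatives on $e$, whose rescaled norm is $O(\delta^\gamma)$, and use $\int_0^{10\delta}k\le C\sqrt\delta$. The assertion on supports is immediate.

(b) Put $v=\sqrt y$, so that $|t|=cv+R(v)$ with $R(v)=\int_0^{v^2}e$. By (\ref{key}), $\|R(\delta\,\cdot)\|_{C^s[1,2]}\le C\|e\|\delta^{s-1}$. After rescaling both variables by $\delta$, the map $v\mapsto|t|$ differs from a linear map by $O(\|e\|\delta^{s-2})$ in $C^s$. The same then holds for its inverse. Hence $\rho(t)=y(t)-t^2/c^2$ satisfies $\|\rho(\delta\,\cdot)\|_{C^s[1,2]}\le C\|e\|\delta^s$.

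It follows that $|\rho^{(j)}(t)|\le C\|e\||t|^{s-j}$ for $j\le2$. It also follows that $\rho''$ has $(s-2)$-H\"older constant at most $C\|e\|$ on each $[\delta,2\delta]$. Together these bounds give the claim. \done

\subsection{Selection of the curve and the weight}

\head{Lemma 7} {\it There are $G\in C^\infty$, a non-constant $H\in C^s$, and a positive $C^\infty$ probability density $w$ on $\R$ such that
\[
(G+H)_\#w=(G_\#w)*(H_\#w).
\]
The function $G$ has a finite, non-zero number of critical points, all non-degenerate. Near $\pm\infty$, $G'=1$, $H$ is constant, and $w(t)$ is a multiple of $e^{-\lambda_\pm|t|}$ with $\lambda_\pm>0$.}

\pf Write $M=G+H$, and likewise with subscripts.

\smallskip
{\it Step 1: the curve.} In the $(G,H)$-plane take the following polygonal arcs, where $z=1,\dots,5$ and $j=\max(0,z-2)$:
\begin{align*}
\mbox{(I)}\quad&(z-j+\tfrac12,\,j)\to(z-j-\tfrac12,\,j+\tfrac12)\to(0,\,z+\tfrac12)\to(1,6),\\
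\mbox{(II)}\quad&(1,0)\to(3,3)\to(2.8,\,4.2)\to(1.6,\,4.4)\to(1.4,\,5.6)\to(0.5,\,6),\\
\mbox{(III)}\quad&(1,6)\to(0,0)\to(3,6)\to(2,0).
\end{align*}
Add the reflections of (I) and (II) under $(G,H)\mapsto(3-G,6-H)$. Inspection shows the following.
\begin{itemize}
\item On each leg, $G$, $H$ and $M$ are strictly monotone. On the first and last leg of an arc, $G$ and $M$ move in the same direction.
\item All three functions turn at the two {\it corners} $(0,0)$ and $(3,6)$. At every other inner vertex, exactly one of $G,M$ turns, and $H$ does not.
\item $G$ turns only at the values $0$ and $3$. At inner vertices, the minimum values of $M$ are exactly $0,\dots,6$, and its maximum values are exactly $3,\dots,9$.
\item Each end of an arc has $0<G<3$ and integer height $H$. Lower ends have heights in $\{0,\dots,3\}$, and upper ends in $\{3,\dots,6\}$. The arcs connect all seven heights.
\end{itemize}
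Choose a finite walk from height $2$ to height $4$ that uses every arc, in either direction. Before, between and after the arcs insert {\it plateaus}. On a plateau $H$ is constant, while $G$ turns only at $0$ and $3$ and makes at least one full sweep between such turns. The first plateau begins with an ascent of $G$ from $-\infty$, and the last ends with an ascent to $+\infty$. Both ascents eventually have slope $1$.

Realize this path by functions $(G,H_0)$ of $t\in\R$, with the same vertices and the following local forms.
\begin{itemize}
\item At an end $t_0$ of an arc, $G$ is linear, and $H_0-H_0(t_0)=\pm|t-t_0|^s$ on the arc.
\item At each turn, the turning functions are exactly quadratic. At inner vertices other than corners, $H_0$ is linear.
\item Near the corners and along the middle leg of (III), $H_0=2G$.
\end{itemize}
Elsewhere the functions are $C^\infty$, with $G'\ne0$ away from the turns of $G$. Inside the legs, $G'$, $H_0'$ and $M_0'$ keep their strict signs. Such an interpolation exists because the three signs define an open convex cone of velocities that contains the displacement of the leg. Let $D$ be the parameter interval of one traversal of the middle leg of (III).

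Any non-negative $\beta\in\mathcal A$ is the $G$-image of a smooth non-negative weight on a plateau of a given height $i$. To see this, split $\beta$ by a partition of unity, put the singular parts around two turns, and put the rest on a sweep. Call this weight a {\it lift} of $\beta$ to height $i$. Its images under $H_0$ and $M_0$ are the mass $\int\beta$ at $i$ and the density $T^i\beta$. Below, $H_0$ is modified only away from the plateaus.

\smallskip
{\it Step 2: equal periodizations.} Let $J$ be the bounded open interval that starts where $G=1$ on the initial ascent and ends where $G=2$ on the final ascent. Choose a smooth weight $w_0$ that is positive on $J$, zero outside $J$, and constant near each turn.

A turn with value $z$ contributes a term $c\,k(\pm(u-z))$ to the image density, with $c$ proportional to the local value of $w_0$. Some minima of $G$ are regular points of $M_0$, and conversely. We can therefore make the sum of the coefficients over the minima of $G$ equal to that over the minima of $M_0$. Do the same for the maxima.

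Now $A_0=G_\#w_0\in\mathcal A$ and $(M_0)_\#w_0\in\mathcal B+C_c^{s-1}(0,9)$. The periodizations of $A_0$ and of this $\mathcal B$-component differ by a smooth function. Multiply that difference by a function in $C_c^\infty(0,3)$ with periodization $1$, and add it to the $\mathcal B$-component. This gives $B_0\in\mathcal B$ with
\[
\bar B_0=\bar A_0,\qquad e_0:=B_0-(M_0)_\#w_0\in C_c^{s-1}(0,9),\qquad\int e_0=0 .
\]
Choose $0\le\phi\in C_c^\infty(0,3)$ with $\bar\phi=1$, such that $\phi(u/3)>0$ on an open interval containing the support of $e_0$. Add to $w_0$ the weight on $D$ whose $G$-image is $N\phi$. Since $M_0=3G$ on $D$, its $M_0$-image is $(N/3)\phi(u/3)$. Both images have periodization $N$.

Next replace $M_0$ on $D$ by the monotone function $M_1$ whose image density is that of $M_0$ plus $e_0$. For large $N$ it exists and is $C^s$, by the inverse function theorem applied to the c.d.f. It equals $M_0$ outside a fixed compact subset of the interior of $D$, and $M_1\to M_0$ in $C^1$ as $N\to\infty$. Fix $N$ so large that $H_1=M_1-G$ has no critical point inside $D$. Normalizing the weight to a probability density $w_1$, we obtain
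\begin{equation}\label{bal}
A_1=G_\#w_1\in\mathcal A,\qquad B_1=(M_1)_\#w_1\in\mathcal B,\qquad\bar A_1=\bar B_1 .
\end{equation}

\smallskip
{\it Step 3: matching the spikes.} Fix a probability density $\kappa\in\mathcal A$ that is positive on $(0,3)$ and has both singular coefficients positive. We claim that for small $\eta>0$ there is a $C^s$ modification $H$ of $H_1$ with
\begin{equation}\label{fix}
M_\#w_1=B_1+\eta\,e_H,\qquad e_H:=\kappa*(H_\#w_1)-\kappa .
\end{equation}

On the arcs, select one minimum of $M_1$ for each value $0,\dots,6$ and one maximum for each value $3,\dots,9$. For the values $0$ and $9$, use the two ends of $D$. Around a selected point with value $z$, take the interval on which $|M_1-z|\le2\delta_1$. Here $\delta_1$ is so small that these intervals are disjoint, avoid the plateaus, and have $M_1$ quadratic and $w_1$ constant. Let $S$ be their union with $D$.

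Let $\mathcal H$ be the set of $H\in C^s$ such that
\begin{itemize}
\item $H=H_1$ off $S$;
\item $H-H_1$ and its first derivative vanish at the ends of $D$;
\item $\|H-H_1\|_{C^2}\le\delta_0$ and $\|H-H_1\|_{C^s}\le C_0$.
\end{itemize}
This set is convex and compact in the $C^2$ distance. Fix $\delta_0$ so small that the only critical points of $H\in\mathcal H$ in $S$ are the ends of $D$, and these are uniformly non-degenerate. The constant $C_0$ is chosen below.

Decompose $H_\#w_1$ with a fixed partition of unity in $t$. The plateaus give atoms at $0,\dots,6$. The ends of the arcs give spikes of order $\gamma$, and the corners give spikes of order $-\frac12>\gamma$. These are right spikes at $0,\dots,3$ and left spikes at $3,\dots,6$. The rest is a $C^{s-1}$ density.

The density $\kappa$ is singular to the right of $0$ and to the left of $3$. By Lemma 6(a), $e_H$ is therefore the sum of an element of $\mathcal B$, a $C^{s-1}$ function, and spikes of order $\gamma+\frac12$. The right spikes are at $0,\dots,6$ and the left spikes at $3,\dots,9$. Indeed, factors on opposite sides meet only at $3,\dots,6$. So each spike has a selected point of the matching type.

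Moreover, $e_H$ is supported in $[0,9]$ and has integral zero. Using fixed cut-offs, and fixed bump functions to correct integrals, we can write
\[
e_H=e_D+\sum_{z=0}^6e_z^++\sum_{z=3}^9e_z^- ,
\]
where every term has integral zero. The term $e_D\in C^{s-1}$ is supported in $[\delta_1/2,\,9-\delta_1/2]$. The term $e_z^\pm$ is supported between $z$ and $z\pm\delta_1$, and is a multiple of $k(\pm(u-z))$ plus a spike of order $\gamma+\frac12$. The part of the $C^{s-1}$ function near $0$ or $9$ is included in the spike there. All norms and coefficients are bounded over $\mathcal H$.

Define a function $M[H]$ by modifying $M_1$ in two stages. First, around each selected point, widen the level intervals symmetrically so that the image density changes by $\eta e_z^\pm$. By Lemma 6(b) the result is $C^s$. It agrees with $M_1$ near the ends of the interval, because $\int e_z^\pm=0$. Second, change the function on $D$ as in Step 2, so that the image density changes by $\eta e_D$. Then $M[H]_\#w_1=B_1+\eta e_H$.

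There is an $\eta_0>0$, independent of $C_0$, with the following property. If all these density changes have norms and coefficients at most $\eta_0$, then $\|M[H]-M_1\|_{C^2}\le\delta_0$, and $\|M[H]-M_1\|_{C^s}$ is bounded by a fixed constant. This follows from Lemma 6(b) and the inverse function theorem. Take that constant as $C_0$, and then take $\eta<1$ small. The map $H\mapsto M[H]-G$ now sends $\mathcal H$ into itself.

This map is continuous. If a sequence converges in $\mathcal H$, each term of the decomposition converges weakly. By the uniform bounds, its primitive converges uniformly. The images thus converge pointwise, and hence in $C^2$ by compactness. By Schauder's theorem, a continuous self-map of a compact convex set has a fixed point. This proves (\ref{fix}). Fix such an $H$, and put $\nu_1=H_\#w_1$.

\smallskip
{\it Step 4: filling the plateaus.} Let $\alpha=(1-\eta)\phi+\eta\kappa$, a probability density. By (\ref{fix}),
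\[
A:=\alpha-A_1\in\mathcal A,\qquad B:=\alpha*\nu_1-M_\#w_1=(1-\eta)\phi*\nu_1+\eta\kappa-B_1\in\mathcal B .
\]
By (\ref{bal}) and $\bar\phi=1$, we have $\bar A=\bar B$. Also $\int A=0$, and $\int u(B-A)=0$ because $M=G+H$. Take $\psi_i$ from Lemma 5 with all $n_i=0$, and put
\[
\beta_i=\tfrac17(1-\zeta)\alpha+\zeta\psi_i .
\]
Since $|\psi_i|\le C\kappa\le C\alpha/\eta$, we have $\beta_i\ge\alpha/10$ for small $\zeta>0$.

Consider the weight $\zeta w_1$ plus the lifts of $\beta_i$ to the heights $i=0,\dots,6$. Let $\upsilon$ be the uniform law on $\{0,\dots,6\}$. The images of this weight under $G$, $H$ and $M$ are
\[
\alpha,\qquad\nu:=(1-\zeta)\upsilon+\zeta\nu_1,\qquad(1-\zeta)\,\alpha*\upsilon+\zeta\,\alpha*\nu_1=\alpha*\nu .
\]
Take $\zeta$ so small that the mean of $\nu$ also lies in $(2,4)$.

\smallskip
{\it Step 5: the tails.} Since $\nu$ charges $0$ and $6$, there are $\lambda_\pm>0$ with
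\[
\int e^{\lambda_+(a-4)}\nu(da)=1=\int e^{\lambda_-(2-a)}\nu(da).
\]
Let $\ell_+\ge0$ be smooth, positive exactly on $(1,\infty)$, and equal to $e^{-\lambda_+u}$ for $u\ge2$. Let $\ell_-\ge0$ be smooth, positive exactly on $(-\infty,2)$, and equal to $e^{\lambda_-u}$ for $u\le1$. Then $\ell_+*\nu-T^4\ell_+$ and $\ell_-*\nu-T^2\ell_-$ are supported in $[1,8]$. Put
\[
A'=-\phi\cdot(\bar\ell_-+\bar\ell_+),\qquad\ell=\ell_-+\ell_++A',\qquad B'=\ell*\nu-T^2\ell_--T^4\ell_+ .
\]
We have $A'\in\mathcal A$, $B'\in\mathcal B$, $\bar\ell=0$ and $\bar A'=\bar B'$. Since $\int\ell=0$, Lemma 5 applies with $n_2=-\int\ell_-$, $n_4=-\int\ell_+$ and all other $n_i=0$. Call its solution $\psi_i'$.

For small $\tau>0$, replace $\beta_i$ by $\beta_i+\tau\psi_i'\ge0$. On the initial and final ascents, add the weights whose $G$-images are $\tau\ell_-$ and $\tau\ell_+$. The resulting weight $w$ is smooth and positive, with the required tails. Its three images are $\alpha+\tau\ell$, $\nu$ and $(\alpha+\tau\ell)*\nu$. \done

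\subsection{Undetectable alternatives}

\head{Theorem 3A} {\it There are contractions $g\in C^\infty$ and $m\in C^{1+\sqrt3}$, and a logistic innovation law, such that Assumptions 1, 2(b), 3 and 4 and the identity (\ref{id}) hold. The derivative $g'$ has positive limits at $\pm\infty$. The difference $h=m-g$ is bounded and non-constant, with $\E h(X)=0$.}

\pf Take $G,H,w$ from Lemma 7, and let $W$ be the c.d.f.\ of $w$. Let $Y$ have law $M_\#w$, and let $\epsilon$ be an independent centered logistic variable with scale $L$. Let $F$ and $p$ be the c.d.f.\ and density of $X=Y+\epsilon$. The map $\Phi=W^{-1}\circ F$ is a smooth diffeomorphism, and $\Phi(X)$ has density $w$. Put
\[
m=M\circ\Phi,\qquad g=G\circ\Phi+\int Hw .
\]
Then $m(X)\eqd Y$, so $p$ is a stationary density for (\ref{model}). Lemma 7 gives (\ref{id}) and the assertions on $h$ and on the critical points of $g$.

The logistic density is $F_\epsilon(1-F_\epsilon)/L$, where $F_\epsilon$ is its c.d.f. Hence $p\le\min(F,1-F)/L$. Also $w\ge c\min(W,1-W)$. It follows that $\Phi'=p/(w\circ\Phi)\le1/(cL)$. As $G'$ and $M'$ are bounded, $g$ and $m$ are contractions for large $L$.

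If $1/L<\min(\lambda_-,\lambda_+)$, dominated convergence gives $p/\min(F,1-F)\to1/L$ at $\pm\infty$. Hence $g'$ and $m'$ tend to $1/(L\lambda_\pm)$, and the conditions at infinity hold. \done

\head{Theorem 3B} {\it Let the innovations be standard normal, and let $g(x)=\theta_*x$ with $0<\theta_*<1$. For every small $r>0$ there is a continuous, non-monotone $m$, smooth except at four points, with $\sup|m-g|\le r$. Its stationary law satisfies (\ref{id}) and $\E h(X)=0$.}

\pf Let $\mathcal P$ be the set of mean-zero laws on $[-r,r]$, with $r\le1$. For $\nu\in\mathcal P$, let $X$ have the stationary law of the linear autoregression with slope $\theta_*$ and innovation law $N(0,1)*\nu$. Let $F$ be its c.d.f. The variable $X$ is a fixed normal variable plus an independent, uniformly bounded one. Its density therefore has a bounded derivative and is bounded below on compact sets, uniformly in $\nu$.

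Let $Z\sim\nu$ be independent of $X$, and let $Q$ be the smooth increasing map with $Q(X)\eqd\theta_*X+Z$. Since $|Z|\le r$, we have $|Q-g|\le r$ everywhere. Since $\E Z=0$, the c.d.f.s of $\theta_*X+Z$ and $\theta_*X$ differ by $O(r^2)$. Hence $|Q-g|\le Cr^2$ on $[0,1]$.

Let $R$ be the identity outside $[0,r/2]$. On that interval, let $F\circ R\circ F^{-1}$ be continuous and fix the endpoints, with slopes $3,-3,3$ on the thirds of $[F(0),F(r/2)]$. Then $R(X)\eqd X$. Put $m=Q\circ R$. If $Cr^2\le r/2$, then $|m-g|\le r$, so the law of $m(X)-g(X)$ belongs to $\mathcal P$.

This law depends weakly continuously on $\nu$, because $F$, $Q$ and $R$ depend continuously on $\nu$, locally uniformly. The set $\mathcal P$ is convex and weakly compact, so the Schauder--Tychonoff theorem gives a fixed point. There $h(X)\sim\nu$, which gives (\ref{id}). Finally, $m(X)+\epsilon\eqd\theta_*X+Z+\epsilon\eqd X$, so the law of $X$ is stationary. \done

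\head{Corollary 2} {\it Test $m_\theta=\theta g$ in Theorem 3A, with $\theta_*=1$, or $m_\theta(x)=\theta x$ in Theorem 3B. Use least squares, a kernel as in Assumption 5, and $nb^4=O(1)$. Then $m-m_\theta$ is non-constant for every $\theta$, but $\hat\theta\to\theta_*$ in probability and $V_n=O_{\PP}(1)$.}

\pf The first claim holds because $h$ is bounded and non-constant, while $g$ is unbounded. In both examples $|m(x)|\le\rho|x|+C$ with $\rho<1$, and $f$ is positive and continuous. By the drift criterion, the chain has all moments and is $\beta$-mixing at a geometric rate (Meyn and Tweedie, 1993; Doukhan, 1994).

Comparing variances in (\ref{id}) shows that $g(X)$ and $h(X)$ are uncorrelated. As $\E h(X)=0$, we get $\E[g(X_0)(X_1-g(X_0))]=0$. Hence $\hat\theta-\theta_*=O_{\PP}(n^{-1/2})$.

Under geometric $\beta$-mixing, the empirical process over a Vapnik--Chervonenkis class of sets satisfies the uniform central limit theorem (Arcones and Yu, 1994). Apply this to half-planes and the pairs $(g(X_{i-1}),X_i)$. The probability $\PP(X_1-m_\theta(X_0)\le u)$ is Lipschitz in $\theta$, uniformly in $u$. So the empirical c.d.f.s of $X_i$, $g(X_{i-1})$ and $\hat\epsilon_i$ are uniformly within $O_{\PP}(n^{-1/2})$ of their limits.

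Let $F_e$ be the c.d.f.\ of $h(X_0)+\epsilon_1$, which is Lipschitz. Uniformly in $u$, the unsmoothed convolution estimate equals
\[
\frac1n\sum_{i=1}^nF_e\big(u-g(X_{i-1})\big)+O_{\PP}(n^{-1/2})=F_X(u)+O_{\PP}(n^{-1/2}),
\]
where the last step uses (\ref{id}). Kernel smoothing adds $O(b^2)$ to both error bounds, since $F_X''$ is bounded. Thus $\sup|\hat F_k-\hat F_c|=O_{\PP}(n^{-1/2})$. \done

\head{Remark 3} Theorem 3A and Corollary 2 show that the condition $s>1+\sqrt3$ in Theorems 1(iii) and 2 cannot be weakened, even to $s\ge1+\sqrt3$. This is sharpness over the class of nulls. Particular nulls may need less, as cases (i) and (ii) show. We do not claim that the exponent $2$ in case (ii) is sharp. Alternatives with further lags, or with mean and volatility misspecified together, are not covered.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

A\"it-Sahalia, Y. (1996). Testing continuous-time models of the spot interest rate. {\it Review of Financial Studies} 9, 385--426.

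Arcones, M. A. and Yu, B. (1994). Central limit theorems for empirical and $U$-processes of stationary mixing sequences. {\it Journal of Theoretical Probability} 7, 47--71.

Cambanis, S., Simons, G. and Stout, W. (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. {\it Z. Wahrscheinlichkeitstheorie verw. Gebiete} 36, 285--294.

Corradi, V. and Swanson, N. R. (2005). Bootstrap specification tests for diffusion processes. {\it Journal of Econometrics} 124, 117--148.

Doukhan, P. (1994). {\it Mixing: Properties and Examples}. Springer.

Hamedani, G. G. (2013). Sub-independence: an expository perspective. {\it Communications in Statistics, Theory and Methods} 42, 3615--3638.

Hong, Y. and Li, H. (2005). Nonparametric specification testing for continuous-time models with applications to term structure of interest rates. {\it Review of Financial Studies} 18, 37--84.

Hu\v skov\'a, M., Neumeyer, N., Niebuhr, T. and Selk, L. (2016). Specification testing in nonparametric AR-ARCH models. arXiv:1610.03215.

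Kim, K. H. and Kim, J. (2016). Specification test based on convolution-type distribution function estimates for non-linear auto-regressive processes. arXiv:1603.00800.

Kim, K. H., Koul, H. L. and Kim, J. (2023). A specification test based on convolution-type distribution function estimates for non-linear autoregressive processes. In {\it Essays in Honor of Joon Y. Park: Econometric Theory}. Emerald.

Kim, K. H., Zhang, T. and Wu, W. B. (2015). Parametric specification test for nonlinear autoregressive models. {\it Econometric Theory} 31, 1078--1101.

Koul, H. L. and Stute, W. (1999). Nonparametric model checks for time series. {\it Annals of Statistics} 27, 204--236.

Meyn, S. P. and Tweedie, R. L. (1993). {\it Markov Chains and Stochastic Stability}. Springer.

Schennach, S. M. (2019). Convolution without independence. {\it Journal of Econometrics} 211, 308--318.

Schick, A. and Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. {\it Annals of Statistics} 35, 815--843.

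Schick, A. and Wefelmeyer, W. (2009). Convergence rates of density estimators for sums of powers of observations. {\it Metrika} 69, 249--264.

Truquet, L. (2016). Root-$n$ consistent estimation of the marginal density in some time series models. arXiv:1610.09272.

\endgroup
\end{document}
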